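\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimal Widths from Biased Gradients: Straight-Through Pruning of One-Hidden-Layer and Deep Multilinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning with learned Bernoulli gates has been reported to give nearly the same architecture from very different starting widths. The gates are commonly trained with the straight-through estimator, whose bias is tolerated because it is cheap. For the mean training dynamics under squared loss, we prove that this bias removes redundancy that the exact gradient can leave in place.

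Consider one hidden layer of normalized analytic units with nonnegative output weights and weak weight decay, fitted to $N$ noisy samples from an identifiable teacher with $k$ units. Let the price $\mu$ of a gate satisfy $1/N\ll\mu\ll1$. With probability tending to one, for all starting widths at once, every stable equilibrium with error below a fixed threshold keeps exactly $k$ units, and their weights are within $O_P(\mu+N^{-1/2})$ of the teacher's. If the gates and hidden weights learn slowly enough, training from a wide random initialization reaches such an equilibrium with high probability. Exact recovery also holds for signed networks and general data whose $\ell_1$-regularized infinite-width problem has a nondegenerate solution. With the exact gradient, a wide student of a noiseless teacher has accurate local minima of every width from $k$ to order $\mu^{-1/2}$.

We also treat linear networks of any depth and tree tensor networks with independent inputs, with gates in all hidden layers and no weight decay. Every equilibrium that is stable for slow gates has, in each layer, the fewest units able to represent the learned map.
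\end{abstract}

\section{Introduction}
Structured pruning starts from a network that is deliberately too wide and deletes whole units. Ideally the outcome is determined by the data, and does not depend on how many units were available. Guenter and Sideris \cite{GS} reported this behavior for a method that multiplies each unit by a Bernoulli gate and learns the gate probabilities together with the weights. On MNIST, hidden widths of $300$--$100$ and of $150$--$50$ were both reduced to about $50$--$30$. Their ``flattening'' hyper-prior charges a constant price for each open gate, so a unit should survive when switching it off raises the loss by more than this price.

That criterion alone cannot explain independence of the starting width. If a useful unit is split into two identical halves, deleting either half is costly, and both pass the test. However, the main version of the algorithm does not compute this loss difference. It uses a first-order approximation, the straight-through estimator \cite{Bengio}. We show for two classes of networks that the error of this approximation destabilizes redundant configurations and leaves networks of exactly minimal width.

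\paragraph{Review of related results:}
Learned dropout rates with straight-through gradients go back at least to \cite{SB}. The analysis in \cite{GS} uses an unbiased gradient and gives a region of attraction for one vanishing unit. The sequel \cite{GS2} shows that the objective attains its minimum at deterministic networks. Neither determines how many units remain. The bias of the straight-through estimator is analyzed in \cite{SY}, and \cite{ReinMax} interprets it as a quadrature error and reduces it with the trapezoid rule. For quantized activations and weights, see \cite{Yin,STSGD}.

Ho and Dinh \cite{HD} prove that a two-stage adaptive group lasso recovers the width of a $\tanh$ teacher. They allow signed weights, but their estimator is a global minimizer of a nonconvex problem and the starting width is fixed. For gradient descent, Zhou, Ge and Jin \cite{ZGJ} show that a student with nonnegative output weights aligns with the teacher once its loss is below a width-independent threshold. Related convergence results cover Gaussian mixtures \cite{ZXFD} and nondegenerate $\ell_1$-regularized problems \cite{Chizat}. These results recover the target function or measure, but many student units may share one teacher unit. Pieper and Petrosyan \cite{PP} show that local minima under a concave penalty have finitely many units, without identifying their number.

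We use several known ideas. Adaptive dropout is related to concave penalties in \cite{LJB}. The logarithmic penalty that emerges below is the one imposed by design in information bottleneck pruning \cite{VIB}, and similar penalties select the order of a mixture \cite{FJ,HPZ}. Our moment estimates use test functions in the manner of \cite{ZGJ,WY}. The rotation argument of Section~\ref{sec:deep} has a counterpart for linear variational autoencoders \cite{Lucas}.

\paragraph{Overview of the results:}
All results concern the squared loss and the ordinary differential equation (ODE) obtained by averaging the stochastic updates.
\begin{enumerate}
\item For one hidden layer of normalized analytic units, the biased dynamics have the critical points of an explicit modified objective as their equilibria. Stability forces a second-order condition on this objective at every choice of learning rates (Theorem~\ref{thm:dyn}).
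\item Suppose the data come from an identifiable teacher with positive output weights, or define a nondegenerate infinite-width problem. With weak weight decay and a small gate price above the squared noise level, every accurate stable equilibrium has exactly the minimal width (Theorem~\ref{thm:main}). No constant depends on the starting width. The corresponding statement for the exact gradient is false (Theorem~\ref{thm:exact}).
\item With slow gates, slow hidden weights and sufficiently weak decay, training from a wide random initialization reaches such an equilibrium with high probability (Theorem~\ref{thm:global}).
\item For deep linear and tree tensor networks without weight decay, equilibria that are stable for slow gates have minimal width in every layer (Theorem~\ref{thm:deep}).
\end{enumerate}
To our knowledge, items 2 and 3 are the first proof that gradient-based pruning identifies the exact width of a nonlinear teacher from noisy data, uniformly in the starting width.

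Section~\ref{sec:model} sets up the dynamics and Section~\ref{sec:objective} derives the modified objective. Sections~\ref{sec:recovery} and~\ref{sec:convergence} prove recovery and convergence. Section~\ref{sec:deep} treats deep networks and Section~\ref{sec:conclusions} discusses limitations. Appendix~\ref{app} verifies the identifiability condition for sampled data.

\paragraph{Notation:}
The index $j$ refers to student units and $i$ to teacher units. We write $\|\cdot\|$ for the norm of network outputs and $|\cdot|$ for the Euclidean norm of parameters. The norm $\|g\|_{C^n}$ is the largest supremum norm of a partial derivative of $g$ of order at most $n$.

\section{Problem Formulation}\label{sec:model}
\subsection{The Gated Network}
Targets $y$ and network outputs lie in a Euclidean space $\mathcal Y$. For $N$ scalar samples we use $\|y\|^2=\frac1N\sum_n y_n^2$. Let $\Omega\subset\mathbb R^d$ be a finite union of disjoint closed boxes. A unit with hidden weights $w\in\Omega$ has output $\phi(w)\in\mathcal Y$, where $\phi$ is real analytic near $\Omega$ and normalized so that $\|\phi(w)\|=1$. The network of starting width $m$ and its loss are
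\[
f_\xi=\sum_{j=1}^m \xi_j a_j\phi(w_j),\qquad \ell(\xi)=\tfrac12\|y-f_\xi\|^2,
\]
with $a_j\ge0$ and independent gates $\xi_j\sim\mathrm{Bernoulli}(\theta_j)$. The gate probabilities lie in $[\theta_l,\theta_h]\subset(0,1)$. A unit is \emph{pruned} if $\theta_j=\theta_l$ and \emph{live} otherwise.

Take unit noise precision and the flat range of the flattening hyper-prior with parameter $\gamma$. After division by $N$ and up to a constant, the variational objective of \cite{GS,GS2} becomes
\begin{equation}\label{eq:L}
L=F+\mu\sum_j\theta_j,\qquad F=\E\ell(\xi)+\frac\lambda2\sum_j a_j^2,\qquad \mu=\frac{-\log\gamma}{N}>0.
\end{equation}
We apply the weight decay $\lambda\ge0$ only to the output weights, since the hidden weights are confined to $\Omega$. Put
\[
b_j=\theta_ja_j,\quad f=\sum_j b_j\phi(w_j),\quad r=y-f,\quad c(w)=\ip{r}{\phi(w)},\quad c_j=c(w_j),
\]
and let $v(\theta)=\theta(1-\theta)+\lambda$ and $q(\theta)=v(\theta)/\theta^2$. A subscript $j$ on a function of $\theta$ means evaluation at $\theta_j$. Independence of the gates gives
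\begin{gather}
F=\tfrac12\|r\|^2+\tfrac12\sum_j v_ja_j^2=\tfrac12\|r\|^2+\tfrac12\sum_j q_jb_j^2,\label{eq:F}\\
\partial_{a_j}F=v_ja_j-\theta_jc_j=\theta_j(q_jb_j-c_j),\qquad
\partial_{\theta_j}F=-a_jc_j+\tfrac12(1-2\theta_j)a_j^2.\label{eq:dF}
\end{gather}

\subsection{The Learning Dynamics}
The derivative $\partial_{\theta_j}F$ is the loss difference called $C_1-C_0$ in \cite{GS}. The straight-through estimator, called the Taylor approximation there, replaces it by $\partial\ell/\partial\xi_j$ at the sampled gates. Its mean is
\begin{equation}\label{eq:G}
G_j=\E\,\frac{\partial\ell}{\partial\xi_j}=-a_jc_j.
\end{equation}
We enforce the constraints by a smooth parametrization in place of clipping. Write $a_j=\alpha_j^2$ and $\theta_j=\theta_l+(\theta_h-\theta_l)\sin^2s_j$, and set $\theta_j'=d\theta_j/ds_j$. Each $w_j$ stays in one box, with coordinates parametrized in the same way by angles $\omega$. The state $u=(\omega,\alpha,s)$ follows
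\begin{equation}\label{eq:ode}
\dot\omega=-\eta\nabla_\omega F,\qquad \dot\alpha=-\nabla_\alpha F,\qquad \dot s_j=-\epsilon\,\theta_j'\,(G_j+\mu),
\end{equation}
with learning rates $\epsilon>0$ and $\eta\ge0$. If $\eta=0$, the hidden weights are fixed and the state is $(\alpha,s)$.

We call an equilibrium \emph{stable} if the Jacobian there has no eigenvalue with positive real part. This is a weak requirement: every Lyapunov stable equilibrium meets it.

\section{The Objective Behind the Straight-Through Estimator}\label{sec:objective}
Define
\[
\rho(\theta)=\frac{2v(\theta)}{\theta+2\lambda},\qquad \chi(\theta)=\frac{2\theta-1}{\theta+2\lambda},\qquad
R(\theta)=\int_{\theta_l}^\theta\frac{\mu\,dt}{\rho(t)},\qquad \Phi=F+\sum_jR(\theta_j).
\]
Direct calculation gives $\rho+\theta\chi=1$ and $\frac12(1-2\theta)\rho+\chi v=0$. By \eqref{eq:dF} and \eqref{eq:G}, it follows that
\begin{equation}\label{eq:identity}
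G_j+\mu=\rho_j\,\partial_{\theta_j}\Phi+\chi_j\,a_j\,\partial_{a_j}\Phi .
\end{equation}
Thus \eqref{eq:ode} reads $\dot u=-M(u)\nabla\Phi(u)$. The matrix $M$ is block diagonal, with the block $\eta I$ for $\omega$ and the block
\[
M_j=\begin{bmatrix}1&0\\ \frac12\epsilon\theta_j'\chi_j\alpha_j&\epsilon\rho_j\end{bmatrix}
\]
for $(\alpha_j,s_j)$. We will also use $(b_j,\theta_j)$ as variables. Since $q'=-(\theta+2\lambda)/\theta^3$,
\begin{equation}\label{eq:P}
\Phi=\tfrac12\|r\|^2+\sum_jP(b_j,\theta_j),\qquad P=\tfrac12q(\theta)b^2+R(\theta),\qquad
P_\theta=\tfrac12|q'|\big(\bar b(\theta)^2-b^2\big),
\end{equation}
where $\bar b(\theta)=\sqrt{\mu\theta/q(\theta)}$ has a strictly positive derivative.

\begin{theorem}\label{thm:dyn}
Consider the system \eqref{eq:ode}.
\begin{enumerate}
\item[(i)] For all learning rates, the equilibria are the critical points of $\Phi(u)$, and $\nabla^2\Phi\succeq0$ at every stable equilibrium. The initial states whose trajectories converge to an unstable equilibrium form a null set.
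\item[(ii)] For each $E>0$ there is $\epsilon_0=\epsilon_0(E,\theta_l,\theta_h)>0$ with the following property. If $\epsilon\le\epsilon_0$, $\eta\ge0$ and $\Phi(u(0))\le E$, then $\Phi(u(t))$ is nonincreasing and $u(t)$ converges to an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first claim holds because $M$ is invertible. The Jacobian at an equilibrium is $-MH$, where $H=\nabla^2\Phi$. Suppose that $H\not\succeq0$. We find $t>0$ for which $tM^{-1}+H$ is singular, so that $t$ is an eigenvalue of the Jacobian.

Let $J=\{j:\theta_l<\theta_j<\theta_h\}$. For $j\notin J$ we have $\theta_j'=0$, so $M_j$ is diagonal with positive entries. For $j\in J$ we have $a_jc_j=\mu$. Hence $a_j>0$, and $(b_j,\theta_j)$ can replace $(\alpha_j,s_j)$ as local coordinates. A coordinate change with derivative $T$ replaces $M$ by $TMT^\top$ and $H$ by the Hessian in the new coordinates. The new block $M_j$ has positive determinant, and its $(b_j,b_j)$ entry is
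\[
4\theta_j^2a_j+\epsilon(a_j\theta_j')^2(\rho_j+\theta_j\chi_j)=4\theta_j^2a_j+\epsilon(a_j\theta_j')^2>0 .
\]
The $(\theta_j,\theta_j)$ entry of $M^{-1}$ is therefore positive. By \eqref{eq:P}, the same entry of $H$ is $|q'|\bar b\bar b'>0$.

In $tM^{-1}+H$, the row and column of $\theta_j$, for $j\in J$, vanish outside the positions $b_j$ and $\theta_j$. These rows and columns contain the only asymmetric entries, and their diagonal entries are positive for all $t\ge0$. Eliminating them gives a symmetric Schur complement $S(t)$, continuous in $t\ge0$. The matrix $S(0)$ has a negative eigenvalue because $H$ does. As $t\to\infty$, the matrix $S(t)/t$ tends to a diagonal matrix whose entries are reciprocals of positive diagonal entries of $M$. So the least eigenvalue of $S(t)$ vanishes for some $t>0$, as required.

For the last claim we use the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, as in \cite{Lee}. An unstable equilibrium has a neighborhood such that every forward orbit staying in it lies on one submanifold of positive codimension. Countably many such neighborhoods cover the unstable equilibria. The preimages of their submanifolds under the flow at integer times form a null set.

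(ii) On $\{\Phi\le E+1\}$, equation \eqref{eq:F} gives $\alpha_j^2\le A$, where $A^2=2(E+1)/(\theta_l(1-\theta_h))$. Also $|\theta_j'|\le1$, $|\chi_j|\le1/\theta_l$ and $\rho_j\ge1-\theta_h$. Take $\epsilon_0=\theta_l^2(1-\theta_h)/A$. Then $\epsilon\chi_j^2\alpha_j^2\le\rho_j$, so $x^\top M_jx\ge\frac12(x_1^2+\epsilon\rho_jx_2^2)$. Consequently $\{\Phi\le E\}$ is forward invariant. It is compact when angles are taken modulo $2\pi$, and on it
\[
\dot\Phi\le-\kappa'|\nabla\Phi|^2\le-\kappa''|\nabla\Phi|\,|\dot u|
\]
for some $\kappa',\kappa''>0$. Let $\Phi_\infty=\lim\Phi(u(t))$. Since $\Phi$ is analytic, the {\L}ojasiewicz inequality (see \cite{AMA}) gives $\vartheta\in(0,1)$ and $K$ such that $|\Phi-\Phi_\infty|^\vartheta\le K|\nabla\Phi|$ on this compact set whenever $\Phi$ is close to $\Phi_\infty$. For a nonconstant trajectory, $|\dot u|$ is then eventually at most a multiple of $-\frac{d}{dt}(\Phi-\Phi_\infty)^{1-\vartheta}$. The trajectory has finite length, and so converges to an equilibrium.
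\end{proof}

\begin{lemma}\label{lem:eq}
At a stable equilibrium, let $J=\{j:\theta_l<\theta_j<\theta_h\}$.
\begin{enumerate}
\item[(a)] If $b_j>0$ then $c_j=q_jb_j$, and if $b_j=0$ then $c_j\le0$. If $\eta>0$, $b_j>0$ and $w_j$ is interior to $\Omega$, then $\nabla c(w_j)=0$.
\item[(b)] We have $a_jc_j\le\mu$ if $\theta_j=\theta_l$, $a_jc_j=\mu$ if $j\in J$, and $a_jc_j\ge\mu$ if $\theta_j=\theta_h$. If $b_j>0$ and $\theta_j<\theta_h$, then $c_j^2\le\mu(1-\theta_j+\lambda/\theta_j)$, with equality for $j\in J$.
\item[(c)] Move the units in $J$ along a smooth curve through the equilibrium, with each $b_j(t)$ affine in $t$. Allow $w_j$ to move only if it is interior and $\eta>0$. Then, at $t=0$,
\begin{equation}\label{eq:second}
\|\dot f\|^2-\ip{r}{\ddot f}\ \ge\ \frac\mu3\sum_{j\in J}\frac{\dot b_j^2}{a_j^2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The equalities in (a) follow from \eqref{eq:dF} and $\nabla_{w_j}F=-b_j\nabla c(w_j)$. At $\alpha_j=0$ we have $0\le\partial^2_{\alpha_j}\Phi=-2\theta_jc_j$.

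For (b), $a_j\partial_{a_j}\Phi=0$, so \eqref{eq:identity} gives $\mu-a_jc_j=\rho_j\partial_{\theta_j}\Phi$. This vanishes on $J$, and its sign at the endpoints follows from $\partial_{s_j}^2\Phi\ge0$. If $b_j>0$, then $c_j^2=\theta_jq_j\,a_jc_j$, and $\theta q=1-\theta+\lambda/\theta$.

For (c), also move the gates by $\theta_j(t)=\bar b^{-1}(b_j(t))$. Put $p(b)=P(b,\bar b^{-1}(b))$. By \eqref{eq:P}, $p'(b)=qb=\mu\theta/b$ with $\theta=\bar b^{-1}(b)$. Differentiating $b^2=\mu\theta^3/v$ gives $b\,d\theta/db=2\theta v/(2\theta-\theta^2+3\lambda)$. Hence
\[
p''(b)=-\frac{\mu\theta}{b^2}\cdot\frac{\theta^2+\lambda}{2\theta-\theta^2+3\lambda}\le-\frac{\mu\theta^2}{3b^2}=-\frac{\mu}{3a^2}.
\]
The second derivative of $\Phi$ along the curve is $\|\dot f\|^2-\ip r{\ddot f}+\sum_Jp''(b_j)\dot b_j^2$. It is nonnegative by Theorem~\ref{thm:dyn}(i).
\end{proof}

\subsection{Discussion of the Pruning Criterion}
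With the hidden weights held fixed, \eqref{eq:second} says that
\begin{equation}\label{eq:gram}
\Big\|\sum_{j\in J}t_j\,a_j\phi(w_j)\Big\|^2\ge\frac\mu3\sum_{j\in J}t_j^2\qquad\text{for all }t.
\end{equation}
So deleting a unit of $J$ changes the output appreciably even after the other output weights in $J$ are refitted. This is the test of Optimal Brain Surgeon \cite{OBS}, although the algorithm never forms a Hessian. For the exact gradient, $a_j\partial_{a_j}F=0$ and \eqref{eq:dF} give
\begin{equation}\label{eq:exactgate}
\partial_{\theta_j}L=\mu-\big(\tfrac12+\lambda/\theta_j\big)a_j^2 .
\end{equation}
This tests only the diagonal of the Gram matrix in \eqref{eq:gram}, as in Optimal Brain Damage \cite{OBD}.

\paragraph{Remark:} For $\lambda=0$, the penalty is $R=-\frac\mu2\log(1-\theta)$ up to a constant. In the framework of \cite{GS}, any hyper-prior yields a gate penalty equal to $1/N$ times the negative binary entropy, plus a minimum of affine functions. Its second derivative is thus at most $1/(N\theta(1-\theta))$. Since $R''$ exceeds this bound for $\theta\ge\frac12$ and $N\mu>2$, no hyper-prior reproduces $R$ in that range.

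\section{Exact Recovery of the Minimal Network}\label{sec:recovery}
For a finite nonnegative measure $\nu$ on $\Omega$, write $f_\nu=\int\phi\,d\nu$. The student corresponds to $\nu=\sum_jb_j\delta_{w_j}$. Fix a reference network
\[
\nu^*=\sum_{i=1}^k\beta_i\delta_{w_i^*},\qquad f^*=f_{\nu^*},\qquad c^*(w)=\ip{y-f^*}{\phi(w)},
\]
with $k\ge1$, $\beta_i>0$ and distinct interior points $w_i^*$. We assume one of two conditions.

\paragraph{(A) Identifiable teacher:} For some $\Lambda$ we have $\|\phi\|_{C^3}\le\Lambda$, $\Lambda^{-1}\le\beta_i\le\Lambda$, and
\begin{equation}\label{eq:A}
\Big|\int g\,d(\nu-\nu^*)\Big|\le\Lambda\,\|g\|_{C^2}\,\|f_\nu-f^*\|\qquad\text{for all }g\in C^2(\Omega)\text{ and }\nu\ge0.
\end{equation}
The noise level is $\sigma=\|c^*\|_{C^3}$. Constants may depend only on $\Omega$, the points $w_i^*$ and $\Lambda$.

\paragraph{(B) Nondegenerate infinite-width optimum:} We have $c^*(w_i^*)=0$ and $\nabla^2c^*(w_i^*)\prec0$ for all $i$, and $c^*<0$ elsewhere. The vectors $\phi(w_i^*)$ are linearly independent. Here we set $\sigma=0$, and constants may depend on $\Omega$, $\phi$ and $y$.

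\medskip
Under (A), $\nu^*$ is the only nonnegative measure representing $f^*$. Under (B), it is the only minimizer of $\|y-f_\nu\|$. In both cases $k$ is the minimal width of $f^*$. Below, $C$ denotes a constant that may change between occurrences and does not depend on the small constant $\kappa$. Neither depends on $m$, the hyper-parameters or the learning rates.

\begin{theorem}\label{thm:main}
Assume \textup{(A)} or \textup{(B)}. There are constants $\kappa,C>0$ such that the following holds for every starting width $m$ and all $\epsilon,\eta>0$. Suppose that
\begin{equation}\label{eq:H}
\sigma^2\le\kappa\mu,\qquad \mu\le\kappa,\qquad \lambda+1-\theta_h\le\kappa\mu,\qquad \theta_l\le\frac1{2m}.
\end{equation}
Then every stable equilibrium of \eqref{eq:ode} with $\|f-f^*\|\le\kappa$ has exactly $k$ live units. After renumbering, they satisfy
\begin{equation}\label{eq:rate}
|w_i-w_i^*|+|a_i-\beta_i|\le C(\mu+\sigma),\qquad \theta_i\ge1-C\mu,\qquad i=1,\dots,k.
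\end{equation}
\end{theorem}

We first collect estimates that do not require a small error. Put
\[
e=\|f-f^*\|,\qquad \delta=e+\sigma+\mu,\qquad X=\tfrac12\|y-f\|^2-\tfrac12\|y-f^*\|^2 .
\]

\begin{lemma}\label{lem:apriori}
Under \textup{(A)} or \textup{(B)}, every student satisfies $\|c-c^*\|_{C^3}\le Ce$, $c\le\delta$ on $\Omega$, and
\begin{equation}\label{eq:X}
\tfrac12e^2-C\sigma e\ \le\ X\ \le\ \int c\,d(\nu^*-\nu).
\end{equation}
Suppose also that \eqref{eq:H} holds with $\kappa$ small. Then every stable equilibrium, including those for $\eta=0$, has $e\le C$ and $\sum_jb_j\le C$. None of its gates equals $\theta_h$, and its pruned units have total mass $\sum b_j\le\delta$.
\end{lemma}

\begin{proof}
The bounds on $c$ follow from $c-c^*=\ip{f^*-f}{\phi}$ and $c^*\le\sigma$. Expanding the squares gives
\[
X=\tfrac12e^2-\int c^*\,d(\nu-\nu^*),\qquad \int c\,d(\nu^*-\nu)=X+\tfrac12e^2.
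\]
The integral of $c^*$ is at most $\Lambda\sigma e$ under (A) and at most $0$ under (B). This proves \eqref{eq:X}.

At an equilibrium $\int c\,d\nu\ge0$ by Lemma~\ref{lem:eq}(a). Thus $\frac12e^2-C\sigma e\le C\delta$, which gives $e\le C$. Under (A), the mass bound follows from \eqref{eq:A} with $g=1$. Under (B), no probability measure $\nu'$ has $f_{\nu'}=0$: it would satisfy $\int c^*d\nu'=0$, so it would be supported on the $w_i^*$, contrary to linear independence. By compactness, $\nu(\Omega)\le C\|f_\nu\|\le C$.

If $\theta_j=\theta_h$, then Lemma~\ref{lem:eq} gives $\mu\le a_jc_j=v_jb_j^2/\theta_h^3\le C\kappa\mu$, which fails for small $\kappa$. Finally $q(\theta_l)\ge1/(2\theta_l)\ge m$, so each pruned unit has $b_j\le\delta/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:apriori}, the live units are exactly those in $J$. Also $\delta\le3\kappa$. Fix $h_0\le1$ so that the closed balls of radius $2h_0$ about the $w_i^*$ are disjoint and interior to $\Omega$. We begin with case (A), where $\|c\|_{C^3}\le C\delta$.

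\emph{Step 1: moment bounds.} Let $d_j=\min_i|w_j-w_i^*|$. Taking $g(w)=\prod_i|w-w_i^*|^2$ in \eqref{eq:A} gives
\begin{equation}\label{eq:m2}
\sum_jb_jd_j^2\le Ce\le C\delta.
\end{equation}
For $0<h\le h_0$, let $I_i=\{j:|w_j-w_i^*|\le h\}$ and $\hat\beta_i=\sum_{I_i}b_j$, and put $x_j=w_j-w_i^*$ for $j\in I_i$. Let $g_i$ be a smooth cutoff that equals $1$ within distance $h_0$ of $w_i^*$ and vanishes beyond distance $2h_0$. Apply \eqref{eq:A} to $g_i$ and to the components of $g_i(w)(w-w_i^*)$. By \eqref{eq:m2}, the units with $d_j>h$ have mass at most $C\delta/h^2$. Hence, with $C$ independent of $h$,
\begin{equation}\label{eq:m01}
|\hat\beta_i-\beta_i|+\Big|\sum_{j\in I_i}b_jx_j\Big|\le\frac{C\delta}{h^2}.
\end{equation}

\emph{Step 2: the residual at the teacher weights.} Use \eqref{eq:m01} with $h$ a large constant multiple of $\sqrt\delta$, so that $\hat\beta_i\ge\beta_i/2$. This is admissible for small $\kappa$. The live units in $I_i$ then have mass at least $\beta_i/3$. If there is only one, say $j$, then $c_j=\mu/a_j\le C\mu\le C\sqrt{\mu\delta}$. If there are two distinct ones $j$ and $j'$, take $t_j=1/a_j$ and $t_{j'}=-1/a_{j'}$ in \eqref{eq:gram}. This gives
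\[
c_j=\mu/a_j\le\sqrt{3\mu}\,\|\phi(w_j)-\phi(w_{j'})\|\le C\sqrt{\mu\delta}.
\]
In both cases $c_j>0$, $\nabla c(w_j)=0$ and $|x_j|\le C\sqrt\delta$. Taylor expansion about $w_j$ yields
\begin{equation}\label{eq:cteach}
|c(w_i^*)|+|\nabla c(w_i^*)|\le C\big(\sqrt{\mu\delta}+\delta^{3/2}\big).
\end{equation}

\emph{Step 3: the error.} Now let $h\le h_0$ be arbitrary. For $j\in I_i$ with $b_j>0$, the trapezoid rule and $\nabla c(w_j)=0$ give
\[
\big|c_j-c(w_i^*)-\tfrac12\nabla c(w_i^*)\cdot x_j\big|\le C\delta|x_j|^3\le C\delta h\,d_j^2 .
\]
Units outside the sets $I_i$ have $b_jc_j\ge0$, so they can be dropped from an upper bound on $\int c\,d(\nu^*-\nu)$. By \eqref{eq:m2}--\eqref{eq:cteach},
\begin{align*}
\int c\,d(\nu^*-\nu)&\le\sum_i\Big[(\beta_i-\hat\beta_i)c(w_i^*)-\tfrac12\nabla c(w_i^*)\cdot\sum_{j\in I_i}b_jx_j\Big]+Ch\delta^2\\
&\le Ch^{-2}\delta\big(\sqrt{\mu\delta}+\delta^{3/2}\big)+Ch\delta^2 .
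\end{align*}
From \eqref{eq:X} we have $\delta^2\le2e^2+2(\sigma+\mu)^2\le4\int c\,d(\nu^*-\nu)+C(\sigma+\mu)\delta$. Dividing by $\delta$,
\[
\delta\le Ch^{-2}\sqrt{\mu\delta}+Ch^{-2}\delta^{3/2}+Ch\delta+C(\sigma+\mu).
\]
Fix $h$ so that the third term is at most $\delta/4$. For small $\kappa$ the second is at most $\delta/4$. The first is at most $\delta/4+C\mu$. Therefore
\begin{equation}\label{eq:delta}
\delta\le C(\mu+\sigma),\qquad\text{and so}\qquad \delta^2\le C\kappa\mu .
\end{equation}

\emph{Step 4: counting.} Let $j$ be live. Lemma~\ref{lem:eq}(b) gives $\mu(1-\theta_j)\le c_j^2\le\delta^2$, so $\theta_j\ge\frac12$. Hence $b_j=\mu\theta_j/c_j\ge\mu/(2\delta)$, and \eqref{eq:m2} gives $d_j^2\le C\delta^2/\mu\le C\kappa$. Every live unit thus lies within $h_0$ of some $w_i^*$. By Step~2, each $w_i^*$ has at least one such unit.

Suppose that two live units, numbered $1$ and $2$ with $b_1\ge b_2$, lie near the same $w_i^*$. Put $\Delta=w_2-w_1$. Then $b_2|\Delta|^2\le2b_1d_1^2+2b_2d_2^2\le C\delta$. Keep $w_2$ fixed and transfer mass between the two units while preserving their center of mass:
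\[
b_1(t)=b_1+tb_2,\qquad b_2(t)=(1-t)b_2,\qquad w_1(t)=w_1+\frac{tb_2}{b_1+tb_2}\,\Delta .
\]
At $t=0$,
\[
\dot f=b_2\big(\phi(w_1)+D\phi(w_1)\Delta-\phi(w_2)\big),\qquad
\ip r{\ddot f}=\frac{b_2^2}{b_1}\,\Delta^\top\nabla^2c(w_1)\Delta .
\]
So $\|\dot f\|\le C\delta$ and $|\ip r{\ddot f}|\le C\delta^2$. Now \eqref{eq:second} gives $C\delta^2\ge\mu\theta_2^2/3\ge\mu/12$, which contradicts \eqref{eq:delta} for small $\kappa$.

There is therefore exactly one live unit near each $w_i^*$; give it the index $i$. The pruned mass is at most $\delta$, so \eqref{eq:m01} with $h=h_0$ gives $|b_i-\beta_i|+|w_i-w_i^*|\le C\delta$. Finally, $1-\theta_i\le c_i^2/\mu=\mu/a_i^2\le C\mu$. This proves \eqref{eq:rate}.

\emph{Case (B).} Shrink $h_0$ so that $\nabla^2c^*\preceq-I/C$ on the balls of radius $h_0$. Outside these balls $c^*\le-1/C$. For small $\kappa$, both properties hold for $c$ as well. Moreover, $c$ has exactly one critical point $\hat w_i$ in the $i$th ball. It maximizes $c$ there, and $|\hat w_i-w_i^*|\le Ce$.

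By Lemma~\ref{lem:eq}(a), every unit with $b_j>0$ sits at some $\hat w_i$. Write $f=\sum_i\hat\beta_i\phi(\hat w_i)$. Linear independence and the mass bound give $|\hat\beta_i-\beta_i|\le Ce$. Since the pruned mass is at most $\delta$, each $\hat w_i$ carries a live unit, and by \eqref{eq:gram} it carries only one. This unit has $|b_i-\beta_i|\le C\delta$, so $0<c(\hat w_i)=\mu/a_i\le C\mu$. Then \eqref{eq:X} gives
\[
\tfrac12e^2\le\sum_i(\beta_i-\hat\beta_i)c(\hat w_i)\le Ce\mu .
\]
Hence $\delta\le C\mu$, and \eqref{eq:rate} follows as before.
\end{proof}

\subsection{Discussion of the Assumptions}
Condition (A) needs no orthogonality or minimum separation of the teacher units, although its constant depends on the teacher.

\begin{corollary}\label{cor:sample}
Let $\Omega$ be a box, and let $\psi:\mathbb R\to\mathbb R$ be real analytic with $\psi^{(n)}(0)\ne0$ for $0\le n\le2k$. Draw $x_1,\dots,x_N$ independently from a compactly supported distribution whose support contains a neighborhood of the origin. Let
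\[
y_n=\sum_{i=1}^k\beta_i^0\,\psi(w_i^*\cdot x_n)+\zeta_n,
\]
with $\beta_i^0>0$ and distinct interior points $w_i^*$. The $\zeta_n$ are i.i.d., centered, of finite variance and independent of the inputs. Let $\phi(w)$ be the normalization of $(\psi(w\cdot x_n))_{n\le N}$, and let $f^*$ be the noiseless output.

Then \textup{(A)} holds with a fixed $\Lambda$ with probability tending to one, and $\sigma=O_P(N^{-1/2})$. In particular, suppose $\mu\to0$ and $N\mu\to\infty$. With probability tending to one, Theorem~\ref{thm:main} then applies simultaneously to all $m,\lambda,\theta_l,\theta_h$ that satisfy the last two inequalities of \eqref{eq:H}.
\end{corollary}

The proof is in Appendix~\ref{app}. Any nonpolynomial analytic activation qualifies after a shift by a fixed bias outside a countable set. Examples are the sigmoid, softplus and GELU. The choice $-\log\gamma=\log N$ gives the exact width and the parametric rate $N^{-1/2}$, even when $m$ far exceeds $N$.

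Condition (B) needs no teacher and accommodates signed networks. Given normalized units $\phi_0$, use two copies of the box, one for each sign, and put $\phi=(\pm\phi_0,\tau)/\sqrt{1+\tau^2}$ with target $(y,0)$. This adds a multiple of the squared $\ell_1$ norm $(\sum_j\xi_ja_j)^2$ to the loss. Condition (B) then becomes the usual nondegeneracy condition on the dual certificate of the regularized infinite-width problem \cite{DP,Chizat}.

\subsection{Comparison with the Exact Gradient}
Replacing $G_j$ by $\partial_{\theta_j}F$ in \eqref{eq:ode} gives a diagonally scaled gradient flow of $L$. Every local minimum of $L$ is a stable equilibrium of that flow.

\begin{theorem}\label{thm:exact}
Assume \textup{(A)} and $y=f^*$. There are $\kappa,C>0$ such that, under \eqref{eq:H}, for every integer $K$ with $k\le K\le\min\{m,\mu^{-1/2}/C\}$, the objective $L$ has a local minimum with exactly $K$ live units and $\|f-f^*\|\le C\mu$.
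\end{theorem}

\begin{proof}
Set $\theta_j=\theta_h$ for $j\le K$ and $\theta_j=\theta_l$ otherwise. Assign each $j\le K$ to a teacher unit $i(j)$, so that teacher unit $i$ receives $n_i\ge1$ students. Put $b_j^0=\beta_{i(j)}/n_{i(j)}$. The bound on $K$ ensures $b_j^0\ge4\sqrt\mu$. With these gates fixed, minimize $F$ over the compact set
\begin{equation}\label{eq:aux}
|b_j-b_j^0|\le\sqrt\mu,\quad |w_j-w_{i(j)}^*|\le h_0\quad(j\le K),\qquad 0\le b_j\le1\quad(j>K).
\end{equation}
At a minimizer, put $Z=\sum_{j>K}b_j$. Write $q_h=q(\theta_h)$, so that $0<q_h\le4\kappa\mu$. Since $q(\theta_l)\ge m$, we have $q(\theta_l)\sum_{j>K}b_j^2\ge Z^2$. Testing \eqref{eq:A} with $g_i$ gives $|\sum_{i(j)=i}b_j-\beta_i|\le C(e+Z)$.

Compare the minimizer with the exact representation that has $(b_j,w_j)=(b_j^0,w^*_{i(j)})$ for $j\le K$ and $b_j=0$ otherwise. This yields
\[
e^2+Z^2+q_h\sum_{j\le K}(b_j-b_j^0)^2\le-2q_h\sum_i\frac{\beta_i}{n_i}\Big(\sum_{i(j)=i}b_j-\beta_i\Big)\le Cq_h(e+Z).
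\]
Hence $e+Z\le Cq_h$ and $\sum_{j\le K}(b_j-b_j^0)^2\le Cq_h$. By \eqref{eq:m2}, which holds for every student, $d_j^2\le C\sqrt\mu$ for $j\le K$. For small $\kappa$, no constraint in \eqref{eq:aux} other than $b_j\ge0$ is active. The weights are thus a local minimum of $F$ for the chosen gates.

For $j\le K$ we have $a_j\ge3\sqrt\mu$, so $\partial_{\theta_j}L<0$ by \eqref{eq:exactgate}. For $j>K$, either $a_j=0$ or $a_jc_j=c_j^2/(\theta_jq_j)\le2e^2$. So \eqref{eq:dF} gives $\partial_{\theta_j}L\ge\mu-2e^2>0$. These strict signs persist nearby, where returning the gates to their bounds therefore cannot increase $L$. The point is a local minimum in all variables.
\end{proof}

This theorem concerns the set of stable outcomes. It does not say that a particular random initialization reaches the redundant ones.

\section{Convergence Results}\label{sec:convergence}
We now show that a wide random initialization leads to the accuracy assumed in Theorem~\ref{thm:main}. Draw $w_1(0),\dots,w_m(0)$ independently and uniformly from $\Omega$, with angles in $[0,\pi/2]$. Independently, draw $(\alpha(0),s(0))$ from any density with bounded support. For example, all gates may start arbitrarily close to $\frac12$.

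\begin{theorem}\label{thm:global}
Assume \textup{(A)} or \textup{(B)}. There are $\kappa,C>0$ such that the following holds whenever \eqref{eq:H} is satisfied and $\lambda\le\theta_l$. For every sufficiently small $\epsilon>0$, the solution of \eqref{eq:ode} satisfies
\[
\liminf_{\eta\downarrow0}\ \mathbb P\big(u(t)\text{ converges, and its limit has exactly $k$ live units satisfying \eqref{eq:rate}}\big)\ \ge\ 1-k\exp(-m/C).
\]
The probability is over the initialization. How small $\epsilon$ and $\eta$ must be may depend on $m$, the data, the hyper-parameters and the initial distribution.
\end{theorem}

\begin{proof}
Let $\kappa_1$ be the constant $\kappa$ of Theorem~\ref{thm:main}, and take $\kappa\le\kappa_1$. The initial values of $\Phi$ are bounded, so Theorem~\ref{thm:dyn}(ii) applies for small $\epsilon$ and all $\eta\ge0$. Let $h_1$ be a small constant, and let $\mathcal E$ be the event that each $w_i^*$ is within $h_1$ of some $w_j(0)$. Then $\mathbb P(\mathcal E)\ge1-k\exp(-m/C)$.

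First take $\eta=0$. By Theorem~\ref{thm:dyn} and Fubini's theorem, the trajectory almost surely converges to a stable equilibrium. There, Lemmas~\ref{lem:eq} and~\ref{lem:apriori} and $\lambda\le\theta_l$ give $c_j\le\sqrt{2\mu}$ for all $j$, as well as $\|c\|_{C^1}\le C$. On $\mathcal E$, inequality \eqref{eq:X} therefore yields
\[
X\le\sum_i\beta_ic(w_i^*)\le C(\sqrt\mu+h_1).
\]
We claim that $P(b_j,\theta_j)\le\sqrt{2\mu}\,b_j$ for every unit. For a pruned unit, $P=\frac12b_jc_j$. For a live unit, $P=p(b_j)$ in the notation of Lemma~\ref{lem:eq}. Here $p'=\sqrt{\mu\theta q}\le\sqrt{2\mu}$, and $p(b)=\frac12bp'(b)$ at the left endpoint $b=\bar b(\theta_l)$. The claim follows.

Since $\sum_jb_j\le C$, we can fix $h_1$ and then $\kappa$ so that the limit lies in the open set
\[
\mathcal U=\Big\{u:\ X+\sum_jP(b_j,\theta_j)<\kappa_1^2/4\Big\}.
\]
By \eqref{eq:P}, this is a sublevel set of $\Phi$. The trajectory with $\eta=0$ enters $\mathcal U$ at a finite time. By continuous dependence on $\eta$, so does the trajectory from the same initial state for all sufficiently small $\eta>0$. Fatou's lemma gives $\liminf_{\eta\downarrow0}\mathbb P(u\text{ enters }\mathcal U)\ge\mathbb P(\mathcal E)$.

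For a fixed $\eta>0$, a trajectory that enters $\mathcal U$ converges to an equilibrium in $\mathcal U$, and this equilibrium is almost surely stable. Since $P\ge0$, \eqref{eq:X} gives $\frac12e^2-C\sigma e<\kappa_1^2/4$ there. For small $\kappa$ we have $C\sigma\le\kappa_1/4$, which forces $e\le\kappa_1$. Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Deep Networks with Gates in Every Layer}\label{sec:deep}
The modified objective exists because the loss is quadratic in each gate separately. This remains true at any depth when the layers are multilinear.

Consider a finite rooted tree. Each leaf $l$ outputs a random input vector $o^l=x^l$. Inputs at different leaves are independent, and the inputs and the target $y$ have finite second moments. Every other node $l$ computes
\[
z^l=W^l\bigotimes_{l'\text{ child of }l}o^{l'} .
\]
A hidden node outputs $o^l=\xi^l\odot z^l$, and the value $z^\circ$ at the root is the prediction. A path gives a deep linear network, for which the independence assumption is vacuous. Other trees give tree tensor networks, which are nonlinear in the joint input.

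Averaging over the gates gives a multilinear map $T$ of the inputs. Let $\rank_l(T)$ be the rank of the flattening of its coefficient tensor that separates the leaves below $l$ from all other indices. Any network on this tree with coefficient tensor $T$ needs at least $\rank_l(T)$ units at $l$. For a linear network, this is the rank of the end-to-end matrix.

Let $\ell=\frac12|y-z^\circ|^2$, $F=\E\ell$ and $G_j=\E\,\partial\ell/\partial\xi_j$, with expectations over both data and gates. In this section the weights are unconstrained, there is no weight decay, and $\theta_j=\sin^2s_j\in[0,1]$. A unit is live if $\theta_j>0$. The dynamics are
\begin{equation}\label{eq:deepode}
\dot W=-\nabla_WF,\qquad \dot s_j=-\epsilon\,\theta_j'\,(G_j+\mu).
\end{equation}
Their equilibria do not depend on $\epsilon$.

\begin{theorem}\label{thm:deep}
Fix any such tree and data, any starting widths and any $\mu>0$. At an equilibrium of \eqref{eq:deepode} that is stable for arbitrarily small $\epsilon>0$, every hidden node $l$ has exactly $\rank_l(T)$ live units.
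\end{theorem}

\begin{proof}
\emph{Step 1: the objective.} Let $g_j^0$ and $g_j^1$ be the means of $\partial\ell/\partial\xi_j$ with $\xi_j$ set to $0$ and $1$. Let $W_{:j}$ collect the weights that multiply the output of unit $j$. Then $\theta_jg_j^1=\ip{W_{:j}}{\nabla_{W_{:j}}F}$. Since $\ell$ is quadratic in $\xi_j$, we have $\partial_{\theta_j}F=\frac12(g_j^0+g_j^1)$. Hence
\begin{equation}\label{eq:deepid}
G_j=\theta_jg_j^1+(1-\theta_j)g_j^0=2(1-\theta_j)\,\partial_{\theta_j}F+(2\theta_j-1)\,g_j^1 .
\end{equation}
If $\theta_j=1$ at an equilibrium, then $G_j=g_j^1=0$. The row of $s_j$ in the Jacobian then has the single nonzero entry $2\epsilon\mu$, on the diagonal, so the equilibrium is unstable. Thus every live unit has $0<\theta_j<1$ and $G_j=-\mu$. In particular $\E z_j^2>0$.

If some hidden node has no live unit, then $G_j=0$ at all other nodes. No unit is then live and $T=0$, as claimed. So assume that every hidden node has a live unit. Holding the pruned gates and their incident weights fixed defines an invariant affine subspace. We may therefore delete these units without losing stability.

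By \eqref{eq:deepid}, near the equilibrium the remaining system is $\dot u=-M\nabla\Phi$, with
\[
\Phi=F-\frac\mu2\sum_j\log(1-\theta_j),\qquad
M=\begin{bmatrix}I&0\\ \epsilon B&2\epsilon\,\mathrm{diag}(1-\theta_j)\end{bmatrix},
\]
where $B$ does not depend on $\epsilon$. For small $\epsilon$ we have $M+M^\top\succ0$. Put $H=\nabla^2\Phi$ at the equilibrium. Along the linearized flow $\dot x=-MHx$, the function $V=x^\top Hx$ satisfies $\dot V\le-\kappa'|Hx|^2\le-\kappa''|V|$ for some $\kappa',\kappa''>0$. A negative value of $V$ would grow exponentially in size, contradicting stability. Hence $\nabla\Phi=0$ and $H\succeq0$.

\emph{Step 2: normalizing the gate noise.} For hidden $l$, let $\Theta_l=\mathrm{diag}(\theta_j)$ and $D_l=\mathrm{diag}(\theta_j(1-\theta_j)\E z_j^2)^{1/2}$, with $j$ ranging over the units of $l$. Set $D_l=\Theta_l=I$ at the leaves and the root. Define
\[
A_l=D_l^{-1}\Theta_lW^l\bigotimes_{l'}D_{l'}\quad(l\text{ not a leaf}),\qquad
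S_l=D_l^{-1}\E[o^lo^{l\top}]D_l^{-1}\quad(l\text{ not the root}).
\]
Outputs of different children are independent, so for hidden $l$,
\begin{equation}\label{eq:S}
S_l=A_l\Big(\bigotimes_{l'}S_{l'}\Big)A_l^\top+I,\qquad (S_l)_{jj}=\frac1{1-\theta_j}.
\end{equation}
The map $T$ is the ungated network with weights $A_l$. Thus $\Phi$ equals
\[
\Psi(A)=\tfrac12\E|y|^2-\E\ip{y}{T(x)}+\tfrac12\tr\Big[A_\circ\Big(\bigotimes_{l'}S_{l'}\Big)A_\circ^\top\Big]+\frac\mu2\sum_{l\text{ hidden}}\sum_j\log(S_l)_{jj}.
\]
Conversely, given any nearby $A$, define $S_l$ and $\theta_j$ by \eqref{eq:S}, and solve for $W$ with the matrices $D_l$ unchanged. Induction from the leaves shows that the resulting network has $\theta_j^2\E z_j^2=(D_l)_{jj}^2\,\theta_j/(1-\theta_j)$, so its normalizing matrices are again the $D_l$. This is a smooth map $A\mapsto(W,\theta)$ along which $\Phi=\Psi$. Hence $\nabla\Psi=0$ and $\nabla^2\Psi\succeq0$ at the equilibrium.

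\emph{Step 3: each hidden $A_l$ is surjective.} For an orthogonal matrix $O$, replace $A_l$ by $OA_l$ and compose the corresponding input of the parent with $O^\top$. The only term of $\Psi$ that changes is $\frac\mu2\sum_j\log(S_l)_{jj}$, and $S_l$ becomes $OS_lO^\top$.

Let $O$ rotate two coordinates by an angle $t$, and let $\varsigma(t)$ be the off-diagonal entry of the resulting $2\times2$ block. The product of the two diagonal entries is $\varsigma(t)^2$ plus the constant determinant of the block, and $\varsigma''=-4\varsigma$. If $\varsigma(0)\ne0$, stationarity forces $\varsigma'(0)=0$. Then $(\varsigma^2)''(0)=-8\varsigma(0)^2<0$, contradicting $\nabla^2\Psi\succeq0$. So $S_l$ is diagonal, with entries greater than $1$. By \eqref{eq:S}, $A_l$ is surjective.

\emph{Step 4: the parent uses every direction.} Suppose that the parent's multilinear map vanishes whenever its input from $l$ is a certain unit vector $\mathbf n$. Replace $A_l$ by $(I-t\mathbf n\mathbf n^\top)A_l$. This changes neither $T$ nor the second moments above $l$. Since $S_l$ is diagonal,
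\[
\frac{d\Psi}{dt}\Big|_{t=0}=-\mu\sum_j\mathbf n_j^2\,\frac{(S_l)_{jj}-1}{(S_l)_{jj}}<0,
\]
which contradicts stationarity.

Let $n_l$ be the number of live units at $l$. The flattening of $T$ at $l$ is a linear map from the tensor product of the inputs below $l$ into $\mathbb R^{n_l}$, followed by a linear map out of $\mathbb R^{n_l}$. The first is surjective, by Step~3 and induction from the leaves. The second is injective, by induction from the root. Indeed, by Step~4 a nonzero vector at $l$ gives a nonzero vector at the parent for suitable values at the siblings, and surjectivity makes these values attainable. Hence $\rank_l(T)=n_l$.
\end{proof}

The exact gradient again lacks this property. Take any minimizer of the ungated loss at which deleting any single unit costs more than $\mu$. With all gates equal to $1$, it is a local minimum of $F+\mu\sum_j\theta_j$, whether or not its widths are minimal.

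\section{Conclusions}\label{sec:conclusions}
In the settings studied here, the straight-through estimator changes which networks can survive pruning. The exact gradient asks whether a unit is useful with all other weights frozen. The biased dynamics also require that the other units cannot take over its role. This yields exact recovery of an identifiable one-hidden-layer teacher, uniformly in the starting width, and minimal widths in all layers of multilinear networks.

The results do not cover the classification experiments of \cite{GS}, which use cross-entropy loss, piecewise linear activations, gates in several nonlinear layers and weight decay comparable to the gate price. We analyzed the mean ODE with smoothly enforced constraints, and gave no bound on running time. The constants of Sections~\ref{sec:recovery} and~\ref{sec:convergence} may be exponential in $d$ and $k$. Theorem~\ref{thm:deep} certifies that the learned map is represented minimally, but not that it is accurate. The main open question is how much of this behavior persists when the loss is not quadratic in each gate, since the identity \eqref{eq:deepid} then acquires a remainder.

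\appendix
\section{Proof of Corollary~\ref{cor:sample}}\label{app}
\emph{A moment inequality.} Let $\tilde\nu\ge0$, let $\tilde\nu^*$ be supported on the points $w_i^*$, and put
\[
\mathcal D=\sup_{\|g\|_{C^2}\le1}\Big|\int g\,d(\tilde\nu-\tilde\nu^*)\Big|.
\]
Given such a $g$, choose affine functions $\pi_i$ so that $\pi(w)=\sum_i\pi_i(w)\prod_{i'\ne i}|w-w_{i'}^*|^2$ has the same value and gradient as $g$ at each $w_i^*$. This polynomial has degree less than $2k$ and bounded coefficients. Let $Q(w)=\prod_i|w-w_i^*|^2$. Taylor expansion about the nearest $w_i^*$ gives $|g-\pi|\le CQ$. Since $\tilde\nu\ge0$,
\[
\Big|\int(g-\pi)\,d(\tilde\nu-\tilde\nu^*)\Big|\le C\int Q\,d\tilde\nu=C\int Q\,d(\tilde\nu-\tilde\nu^*).
\]
Hence there is a constant $C_0$, depending only on $\Omega$ and the $w_i^*$, such that
\begin{equation}\label{eq:moment}
\mathcal D\le C_0\max_{|\iota|\le2k}\Big|\int w^\iota\,d(\tilde\nu-\tilde\nu^*)\Big|,
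\end{equation}
where $\iota$ ranges over multi-indices.

\emph{Approximating the monomials.} Let $\mathcal V$ be the closure in $C^2(\Omega)$ of the space of functions $w\mapsto\E[p(x)\psi(w\cdot x)]$ with $p$ bounded. Take for $p$ normalized indicators of small balls. This shows that $\mathcal V$ contains $w\mapsto\psi(w\cdot x_0)$ for every $x_0$ in the support. Being a closed subspace, $\mathcal V$ also contains the derivatives of these functions in $x_0$ at $0$, namely $\psi^{(|\iota|)}(0)w^\iota$. So for each $|\iota|\le2k$ there is a bounded $p_\iota$ such that $\E[p_\iota(x)\psi(w\cdot x)]$ is within $1/(4C_0)$ of $w^\iota$ in $C^2$.

By the law of large numbers in $C^2(\Omega)$, the empirical means $\frac1N\sum_np_\iota(x_n)\psi(w\cdot x_n)$ are within $1/(2C_0)$ of $w^\iota$ with probability tending to one. Similarly, the empirical norm $\varsigma_N(w)=(\frac1N\sum_n\psi(w\cdot x_n)^2)^{1/2}$ converges in $C^3$. Its limit is positive on $\Omega$, because $\psi(0)\ne0$ and the origin is in the support. With probability tending to one, this gives fixed bounds on $\|\phi\|_{C^3}$ and on $\beta_i=\beta_i^0\varsigma_N(w_i^*)$ from above and below.

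Now take $\tilde\nu=\nu/\varsigma_N$ and $\tilde\nu^*=\nu^*/\varsigma_N$. Replacing each monomial in \eqref{eq:moment} by its empirical approximation and using the Cauchy--Schwarz inequality gives
\[
\mathcal D\le C_0\max_\iota\|p_\iota\|_\infty\,\|f_\nu-f^*\|+\tfrac12\mathcal D .
\]
Since $\int g\,d(\nu-\nu^*)=\int g\varsigma_N\,d(\tilde\nu-\tilde\nu^*)$, inequality \eqref{eq:A} follows with a fixed $\Lambda$.

\emph{The noise level.} We have $\varsigma_N(w)c^*(w)=\frac1N\sum_n\zeta_n\psi(w\cdot x_n)$. The summands are independent and centered, so the expected square of any fixed $L^2$ Sobolev norm of this function is $O(1/N)$. Sobolev embedding at an order above $3+d/2$ gives $\sigma=O_P(N^{-1/2})$. If $\mu\to0$ and $N\mu\to\infty$, the first two inequalities of \eqref{eq:H} therefore hold with probability tending to one. None of these events involves $m$. \qed

\end{document}
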